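# BEST APPROXIMATION BY FUNCTIONS WITH FLAT LEVEL SETS

Claude

*Autonomous unpublished manuscript*

UDC 517.5

A ridge function is constant on parallel hyperplanes. We drop the parallelism and study the class $F_n$ of sums of $n$ functions $g(\varphi(x))$, where the level sets of each $\varphi$ are arbitrary hyperplane sections of the ball $B^d$. It is proved that, for $d\ge2$ and $2\le q\le p\le\infty$, the deviation of the Sobolev class $W_p^r$ from $F_n$ in $L_q(B^d)$ has the order $n^{-r/(d-1)}$ up to a power of $\ln n$. The same holds for threshold networks with one hidden layer, any number of neurons and unrestricted weights, provided that no $n+1$ of their hyperplanes cross pairwise in the ball.

## 1. Introduction

Let $B^d$, $d\ge2$, be the open unit ball in $\mathbb R^d$, let $\mathbb S^{d-1}$ be its boundary, and let $\|\cdot\|_q$ be the norm in $L_q=L_q(B^d)$. For a natural number $r$, we consider the Sobolev class

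$$W_p^r=\Big\{f:\ \|f\|_p+\sum_{|\alpha|=r}\|\mathcal D^\alpha f\|_p\le1\Big\}.$$

The deviation of a set $W$ from a set $Y$ is $e(W,Y)_q=\sup_{f\in W}e(f,Y)_q$, where $e(f,Y)_q=\inf_{h\in Y}\|f-h\|_q$.

Denote by $R_n$ the set of sums of $n$ ridge functions $g(a\cdot x)$. Lin and Pinkus [8] showed that $R_n$ is not dense. It is now known that

$$e(W_p^r,R_n)_q\asymp n^{-r/(d-1)},\qquad 1\le q\le p\le\infty. \tag{1}$$

This was proved by Maiorov [9] for $p=q=2$ and by Gordon, Maiorov, Meyer, and Reisner [4] for $q\ge2$. The full range is due to Maiorov [10]. Geuchen, Salanevich, Schavemaker, and Voigtlaender [3] closed a gap in that proof and extended it to functions of several linear forms. On the other hand, by Kolmogorov's theorem [7], $2d+1$ summands $g(\varphi(x))$ with suitable continuous $\varphi$ represent every continuous function. Vitushkin and Henkin [14] showed that this fails for fixed continuously differentiable $\varphi$.

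We ask whether the exponent in (1) is due to the finite number of parameters in $a\cdot x$, or to the flatness of the level sets alone. Call a continuous function $\varphi$ on $B^d$ *flat* if each of its nonempty level sets is the intersection of $B^d$ with a hyperplane. Put

$$F_n=\Big\{\sum_{i=1}^n g_i\circ\varphi_i:\ \varphi_i\text{ is flat},\ g_i\text{ is a Borel function},\ g_i\circ\varphi_i\in L_2\Big\}.$$

Both $g_i$ and $\varphi_i$ may depend on the function being approximated. Flat functions form an infinite-dimensional family: for any 1-Lipschitz curve $\gamma:\mathbb R\to\mathbb R^{d-1}$, the equation $x_d=\varphi+\gamma(\varphi)\cdot(x_1,\dots,x_{d-1})$ defines one.

We say that two distinct hyperplanes *cross* if they meet in $B^d$. Let $H_n$ be the set of all threshold networks

$$h(x)=c_0+\sum_j c_j\mathbf 1_{\{a_j\cdot x>b_j\}},\qquad a_j\in\mathbb S^{d-1},\quad b_j,c_j\in\mathbb R,$$

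with any finite number of terms, such that no $n+1$ of the hyperplanes $\{a_j\cdot x=b_j\}$ cross pairwise.

**Theorem 1.** *Let $d\ge2$, $r\in\mathbb N$, $2\le q\le p\le\infty$, and $n\ge2$. Let $Y_n$ be either $F_n$ or $H_n$. Then*

$$c\,n^{-r/(d-1)}(\ln n)^{-5r}\le e(W_p^r,Y_n)_q\le C\,n^{-r/(d-1)},$$

*where $c,C>0$ do not depend on $n$.*

Thus flatness alone determines the exponent. We are not aware of an earlier proof even that $F_n$ is not dense. The known lower bounds for threshold networks (see [11, 12]) are stated in terms of the number of neurons, which is unlimited in $H_n$. We do not know whether the logarithmic factor can be removed, and our proof does not cover $q<2$.

Theorem 1 is deduced from an estimate for explicit functions. Write $|z|_\infty=\max_j|z_j|$.

**Theorem 2.** *There are $n_0,C_0,c>0$, depending only on $d\ge 2$, with the following property. Let $n\ge n_0$, and let $1/\rho$ be an integer with $40\le1/\rho\le n^2$. Let the points $\pm a_1,\dots,\pm a_m\in\mathbb S^{d-1}$ be at mutual $|\cdot|_\infty$-distances at least $2\rho$. If $m\ge C_0n\ln^2n$ and $\lambda\ge C_0\rho^{-1}\ln^2n$, then, for any $\varepsilon_j=\pm1$,*

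$$e\Big(\sum_{j=1}^m\varepsilon_j\cos(\lambda a_j\cdot x),\,H_n\Big)_2\ge c\sqrt m .$$

The proof of (1) in [10] estimates the capacity of the orthogonal projection of $R_n$ onto a space of polynomials. This method cannot be applied here, because the projection of $H_1$ is already the whole space. Indeed, let the space have dimension $k$. The determinant formed by the projections of $k$ indicators of half-spaces is a nonzero analytic function on $(\mathbb S^{d-1}\times(-1,1))^k$. Hence it does not vanish at some collection of pairwise noncrossing hyperplanes.

We now outline the proof. In Section 2, the hyperplanes of a network are placed on $Cn$ Lipschitz curves. The wave equation then recovers the moments of its coefficients from its values, up to a polynomial part. This part contains the abelian relations of web geometry (see [5]) and may be arbitrarily large, which is the main difficulty. In Section 3, we show that it is nevertheless bounded on products of polynomials vanishing to a high order on the curves. In Section 4, we construct such polynomials of small degree. In Section 5, we conclude that the moments do not oscillate outside a small set. The theorems are proved in Section 6. The Appendix contains the auxiliary facts about polynomials.

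In Sections 2–5, $c,C,C_1,\dots$ are positive constants depending only on $d$, and $n$ is sufficiently large in terms of $d$. By $\mathcal P_S$ we denote the space of real polynomials in $d$ variables of degree at most $S$. For a polynomial $P$ in $d$ or $d+1$ variables, $\|P\|$ is its maximum modulus on $[-1,1]^d$ or $[-1,1]^{d+1}$, respectively.

## 2. Moments of a Network from the Class $H_n$

After a dilation, we may replace $B^d$ by the ball $5B^d$, also in the definition of crossing.

**Lemma 1.** *Let $h\in H_n$ and $x\in B^d$. Let $\Sigma$ be the set of pairs $(a,t)\in\mathbb S^{d-1}\times[-2,2]$ such that $\{y:a\cdot(y-x)=t\}$ is a hyperplane of $h$. Then there are $2^dn$ maps $\gamma_i:[-2,2]\to[-1,1]^d$ with Lipschitz constant at most 2 such that*

$$\Sigma\subset\Gamma:=\bigcup_i\{(\gamma_i(t),t):|t|\le2\}.$$

**Proof.** Split $\Sigma$ into $2^d$ parts according to a closed orthant containing $a$. Within one part, distinct pairs define distinct hyperplanes, and the angle $\alpha$ between any two normals is at most $\pi/2$.

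Suppose that the hyperplanes of two pairs $(a,t)$, $(a',t')$ from one part do not cross. The points $y=x+ta+w$ with $w\perp a$, $|w|\le3$, lie on the first hyperplane and in $5B^d$. Hence $a'\cdot(y-x)-t'=t\cos\alpha-t'+a'\cdot w$ does not vanish at these points, and

$$3\sin\alpha\le|t\cos\alpha-t'|\le|t-t'|+2\sin\alpha .$$

It follows that $|a-a'|\le2\sin\alpha\le2|t-t'|$.

Order each part by setting $(a,t)\preceq(a',t')$ if $|a-a'|\le2(t'-t)$. Incomparable pairs give crossing hyperplanes. By Dilworth's theorem [2], each part is a union of $n$ chains. Linear interpolation along the chains gives the maps $\gamma_i$. The lemma is proved.

Let $g(x)=\sum_jg_j(a_j\cdot x)$ be a finite sum with $a_j\in\mathbb S^{d-1}$ and bounded Borel functions $g_j$. Put $u=g\mathbf 1_{5B^d}$ and $\xi'=\xi/|\xi|$. For a polynomial $P$, define

$$M^g_{x,t}(P)=\sum_j\big[P(a_j)g_j(a_j\cdot x+t)+P(-a_j)g_j(a_j\cdot x-t)\big],$$

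$$U_{x,t}(P)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\hat u(\xi)e^{i\xi\cdot x}\big[P(\xi')e^{it|\xi|}+P(-\xi')e^{-it|\xi|}\big]\,d\xi ,$$

where the integral is understood in the sense of $L_2$. The first quantity depends on the representation of $g$, and the second only on its values. By Plancherel's theorem, for any polynomials $P_j$,

$$\sum_j\int_{\mathbb R^d}|U_{x,t}(P_j)|^2dx\le4\max_{\mathbb S^{d-1}}\Big(\sum_jP_j^2\Big)\int u^2 . \tag{2}$$

The next lemma is a form of the moment conditions for the Radon transform (cf. [6]).

**Lemma 2.** *For almost every $x\in B^d$ and every polynomial $P$, the difference $M^g_{x,t}(P)-U_{x,t}(P)$ coincides almost everywhere on $(-2,2)$ with a polynomial in $t$ of degree at most $\deg P$.*

**Proof.** The function $w(x,t)=M^g_{x,t}(1)-U_{x,t}(1)$ is a weak solution of the wave equation, and its Cauchy data $(2g-2u,0)$ vanish in $5B^d$. Hence $w=0$ for $|x|+|t|<5$. If $P$ is a monomial of degree $k$, then, in the sense of distributions,

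$$\partial_t^k\big(M^g_{x,t}(P)-U_{x,t}(P)\big)=P(\partial_x)w=0\quad\text{on }B^d\times(-2,2).$$

There are countably many monomials, and the lemma follows.

We now isolate the properties used below. Let $\Gamma$ be a union of curves as in Lemma 1. Let $M_t$ and $N_t$, $|t|<2$, be real linear functionals on the polynomials in $d$ variables. We call the triple $(\Gamma,M,N)$ *admissible* if the following conditions hold.

(a) $M_t$ is a finite signed measure on $[-1,1]^d$. It is a step function of $t$, and its jump at any $t$ is concentrated on the points $\gamma_i(t)$.

(b) There is a function $\omega\ge0$ with $\int_{-2}^2\omega\le1$ such that, for almost all $t$, we have $|N_t(P)|\le\omega(t)S^d\|P\|$ for all $P\in\mathcal P_S$, $S\ge2$.

(c) $M_t(P)-N_t(P)$ coincides almost everywhere with a polynomial in $t$ of degree at most $\deg P$.

No bound on $M_t$ is assumed. In the rest of this section and in Sections 3 and 5, an admissible triple is fixed, and $V_t(P)$ denotes the derivative of the polynomial in (c). The inequalities (A.1) give

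$$|V_t(P)|\le C_MS^{d+4}\|P\|,\qquad P\in\mathcal P_S, \tag{3}$$

where $C_M$ depends on $M$. We use (3) only to pass to a limit.

Let $t\mapsto\phi_t\in\mathcal P_S$ be a Lipschitz map with compact support in $(-2,2)$ such that $\phi_t(\gamma_i(t))=0$ for all $i$ and $t$. By (a), $\int M_t(\partial_t\phi_t)\,dt=0$. Integrating by parts, we get

$$\int V_t(\phi_t)\,dt=\int N_t(\partial_t\phi_t)\,dt . \tag{4}$$

To construct such maps, take the cut-off polynomial $\chi_{\sigma,T}$ from the Appendix. For $z=(a,t)\in\mathbb R^{d+1}$, put

$$Q_\tau(z)=\prod_i\big[1-\chi_{\sigma,T}\big(z-(\gamma_i(\tau),\tau)\big)\big],\qquad q_\tau(a)=Q_\tau(a,\tau). \tag{5}$$

These polynomials have degree at most $CnT/\sigma$, and $q_\tau(\gamma_i(\tau))=0$. For $a\in[-1,1]^d$ and $|t|,|\tau|\le2$, we have $0\le Q_\tau(a,t)\le1$ and $|\partial_\tau q_\tau(a)|\le CnT/\sigma$. Moreover, by (A.2) and (A.3),

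$$\begin{aligned}1-Q_\tau(z)&\le Cne^{-T}&&\text{if }\ \min_i|z-(\gamma_i(\tau),\tau)|_\infty\ge6\sigma,\\ |\partial_\tau q_\tau(a)|&\le CnT\sigma^{-1}e^{-T}&&\text{if }\ \min_i|a-\gamma_i(\tau)|_\infty\ge6\sigma .\end{aligned} \tag{6}$$

## 3. Estimation of the Polynomial Part

Let $J$ be a natural number. Denote by $I_t$ the space of polynomials from $\mathcal P_{n^5}$ that vanish at all the points $\gamma_i(t)$ together with their derivatives of order less than $J$.

**Lemma 3.** *There is a natural number $\kappa$, depending only on $d$, such that the following holds for every $J$ and $n\ge n_0(d,J)$. For each integer $S\ge n^{100}$, there is a set $E_S$ of measure at most $1/S$ with this property: if $t_0\in[-1,1]\setminus E_S$, $p\in I_{t_0}$, and $\|p\|\le1$, then there is $p^S\in\mathcal P_S$ such that*

$$\|p-p^S\|\le S^{\kappa-J/5},\qquad |V_{t_0}(p^SP)|\le S^\kappa\|P\|\quad\text{for all }P\in\mathcal P_{2S}.$$

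**Proof.** Put $\epsilon=S^{-J/5}$. Equip $\mathcal P_S$ and $\mathcal P_{2S}$ with the inner product of $L_2([-1,1]^d)$. By (A.1), the corresponding norm differs from $\|\cdot\|$ by a factor of at most $S^C$. Throughout this proof, $C$ does not depend on $J$.

Define $A(t):\mathcal P_S\to\mathcal P_{2S}$ by $\langle A(t)P_1,P_2\rangle=\epsilon V_t(P_1P_2)$. Consider the operator

$$L(t)=\big((I+A^*A)^{-1}A^*,\ (I+AA^*)^{-1}\big):\ \mathcal P_{2S}\to\mathcal P_S\oplus\mathcal P_{2S}.$$

The singular value decomposition shows that $L$ and $LA$ have norm at most 1, however large $A$ is.

Let $\Delta(t)=\det(I+A^*A)=\det(I+AA^*)$. By (c), the functions $\Delta$, $\Delta L$, and $\Delta LA$ are polynomials in $t$ of degree at most $k$, for some $1\le k\le S^C$. Put $\delta=1/(4Sk^2)$. Let $E_S$ be the set of real points within $2k\delta$ of a complex zero of $\Delta$. Its measure is at most $1/S$.

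Fix $t_0\in[-1,1]\setminus E_S$, and put $\tilde L(t)=\Delta(t)L(t)/\Delta(t_0)$. For $|t-t_0|\le\delta$, we have $\Delta(t)/\Delta(t_0)\le(1+1/(2k))^k\le2$. Hence, on this interval, $\tilde L$ and $\tilde LA$ have norm at most 2. By Markov's inequality, $\tilde L'$ has norm at most $S^C$ there.

Take $q_t$ from (5) with $\sigma=S^{-1/2}$ and $T=S^{1/4}$. Then $pq_t\in\mathcal P_S$. We claim that

$$\|p-pq_t\|\le\epsilon\qquad\text{for }|t-t_0|\le\delta. \tag{7}$$

At distance at least $6\sigma$ from all the points $\gamma_i(t)$, this follows from (6). Any other point is within $8\sigma$ of some $\gamma_i(t_0)$. There, Taylor's formula and Markov's inequality give $|p|\le(Cn^{10}\sigma)^J\le(CS^{-2/5})^J\le\epsilon$.

Let $\theta$ be the kernel (A.4), which reproduces the value at $t_0$ of polynomials of degree $k$. It is supported in $[t_0-\delta,t_0+\delta]$, and $|\theta|,|\theta'|\le S^C$. For a unit vector $v\in\mathcal P_S\oplus\mathcal P_{2S}$, put $\phi_t=\theta(t)\,p\,q_t\,\tilde L(t)^*v\in\mathcal P_{3S}$. Then

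$$\langle L(t_0)A(t_0)p,v\rangle=\int\theta\,\langle\tilde LAp,v\rangle\,dt=\int\theta\,\langle\tilde LA(p-pq_t),v\rangle\,dt+\epsilon\int V_t(\phi_t)\,dt .$$

By (7), the first integral on the right is at most $S^C\epsilon$ in modulus. Since $\|\partial_t\phi_t\|\le S^C$, the second is at most $S^C$ by (4) and (b). Thus $L(t_0)A(t_0)p$ has norm at most $S^C\epsilon$.

Finally, put $p^S=(I+A(t_0)^*A(t_0))^{-1}p$. Then

$$L(t_0)A(t_0)p=\big(p-p^S,\ A(t_0)p^S\big),$$

which gives both inequalities. Lemma 3 is proved.

From now on, $J=5(2\kappa+d+5)$.

**Lemma 4.** *There is a set $E$ of measure at most $2n^{-100}$ such that, for $t\in[-1,1]\setminus E$,*

$$|V_t(p_1p_2)|\le n^C\|p_1\|\,\|p_2\|\qquad\text{for all }p_1,p_2\in I_t .$$

**Proof.** Let $S$ run over the numbers $2^jn^{100}$, $j\ge0$, and put $E=\bigcup E_S$. Let $t\notin E$ and $\|p_1\|,\|p_2\|\le1$. We write

$$p_1^{2S}p_2^{2S}-p_1^Sp_2^S=p_1^{2S}(p_2^{2S}-p_2^S)+p_2^S(p_1^{2S}-p_1^S).$$

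By Lemma 3, the value of $V_t$ on this polynomial is at most $CS^{2\kappa-J/5}\le C/S$ in modulus. For $S=n^{100}$, we have $|V_t(p_1^Sp_2^S)|\le2n^{100\kappa}$. By (3) and the choice of $J$, $V_t(p_1^Sp_2^S)\to V_t(p_1p_2)$ as $S\to\infty$. Summing the differences, we obtain the lemma.

## 4. Polynomials Vanishing on a Finite Set

In this section, $\nu=d+1$ and $\rho\le1/40$. We put

$$\Lambda=\rho\mathbb Z^\nu\cap[-1,1]^\nu,\qquad \Omega_y=\{z\in[-1,1]^\nu:|z-y|_\infty\le\rho\}.$$

The next lemma requires no separation of the points. Its proof uses the classical device of the Hefer determinant and the multidimensional residue (see [1]).

**Lemma 5.** *Let $\Xi\subset[-1,1]^\nu$ be a finite set and let $D$ be a natural number. For all points $y\in\Lambda$ at $|\cdot|_\infty$-distance greater than $40\rho$ from $\Xi$, with at most $C|\Xi|/D$ exceptions, there is a real polynomial $g$ such that*

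$$\deg g\le CD\rho^{-1}\ln(1/\rho),\qquad g|_\Xi=0,\qquad\|g\|\le2,\qquad|1-g|\le e^{-D}\ \text{ on }\Omega_y .$$

**Proof.** Put $\sigma=40\rho$, $B=\rho^{-D}$, and $T=C_1\ln B$. The large constant $C_1$ is chosen last, and the exponents $C$ below do not depend on it. We call a quantity *negligible* if its modulus is at most $B^{C-C_1}$. It suffices to consider one of the $240^\nu$ residue classes $\Lambda'$ of $\Lambda$ modulo $6\sigma\mathbb Z^\nu$.

*Step 1.* Fix $j\in\{1,\dots,\nu\}$ and consider the polynomials

$$e_{y,i}(z)=\chi_{\sigma,T}(z-y)\Big(\frac{z_j-y_j}\sigma\Big)^i,\qquad y\in\Lambda',\quad0\le i<D .$$

Among their restrictions to $\Xi$, choose a basis of their span that has maximal volume. It has at most $|\Xi|$ elements. By Cramer's rule, every other restriction is a combination of these elements with coefficients in $[-1,1]$.

For all but $|\Xi|/D$ points $y$, some $e_{y,i}$ is not in the basis. For such $y$, we obtain a polynomial

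$$f_j=\sum_{y',i}\alpha_{y',i}e_{y',i},\qquad f_j|_\Xi=0,\qquad|\alpha_{y',i}|\le1,\qquad\max_i|\alpha_{y,i}|=1 .$$

Fix a point $y$ that is not exceptional for any $j$ and is at distance greater than $\sigma$ from $\Xi$. We use the coordinates $w=(z-y)/\sigma$. By (A.2), on the complex polydisc $|w|_\infty\le1$, the polynomial $f_j$ differs negligibly from

$$\pi_j(w_j),\qquad\text{where }\ \pi_j(s)=\sum_{i<D}\alpha_{y,i}s^i .$$

Let $X\subset\mathbb C^\nu$ be the set where, for each $k$, either $|w_k|\le1$ or $z_k\in[-1,1]$. Again by (A.2), $|f_j|\le B^C$ on $X$.

By (A.5), there are $r_j\in[1/4,1/2]$ such that $|\pi_j(s)|\ge e^{-CD}$ for $|s|=r_j$. Consequently, for large $C_1$,

$$|f_j(\zeta)|\ge e^{-CD}\qquad\text{if }|\zeta_j|=r_j,\ |\zeta|_\infty\le1 . \tag{8}$$

*Step 2.* Define the polynomials

$$b_{jk}(w,\zeta)=\frac{f_j(w_1,\dots,w_{k-1},\zeta_k,\dots,\zeta_\nu)-f_j(w_1,\dots,w_k,\zeta_{k+1},\dots,\zeta_\nu)}{\zeta_k-w_k}.$$

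They satisfy $f_j(\zeta)-f_j(w)=\sum_kb_{jk}(w,\zeta)(\zeta_k-w_k)$. Let $\oint$ denote the integral over the torus $\{|\zeta_j|=r_j\}$ with respect to $(2\pi i)^{-\nu}d\zeta_1\cdots d\zeta_\nu$. For a natural number $C_2$, to be chosen below, put

$$g_0(w)=\oint\frac{\det b(w,\zeta)}{\prod_jf_j(\zeta)},\qquad g_1(w)=\oint\prod_j\frac{f_j(\zeta)-f_j(w)}{f_j(\zeta)}\cdot\frac{1-(w_j/\zeta_j)^{C_2D}}{\zeta_j-w_j}.$$

Both are polynomials in $w$.

Let $w$ correspond to a point of $\Xi$. Then all $f_j(w)$ vanish, and hence $g_1(w)=1$. Further, $|w_k|>1$ for some $k$. Cramer's rule gives $(\zeta_k-w_k)\det b=\sum_j(\operatorname{adj}b)_{kj}f_j(\zeta)$, so that

$$g_0(w)=\sum_j\oint\frac{(\operatorname{adj}b)_{kj}}{(\zeta_k-w_k)\prod_{l\ne j}f_l(\zeta)} .$$

By (8), the $j$th integrand is holomorphic in $\zeta_j$ on the disc $|\zeta_j|\le r_j$. Hence $g_0(w)=0$. Thus the polynomial $g_2=1-g_1+g_0$ vanishes on $\Xi$.

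*Step 3.* Let $|w|_\infty\le1/8$ and let $\zeta$ lie on the torus. Then $|\zeta_k-w_k|\ge1/8$ for all $k$. Both $\det b$ and $\prod_j(f_j(\zeta)-f_j(w))/(\zeta_j-w_j)$ differ negligibly from

$$\prod_j\frac{\pi_j(\zeta_j)-\pi_j(w_j)}{\zeta_j-w_j}.$$

Also, $|w_j/\zeta_j|\le1/2$, and $|f_j|\le2D$ on the unit polydisc. In view of (8),

$$|1-g_2(w)|\le B^{C-C_1}+e^{CD}2^{-C_2D}.$$

We choose $C_2$ so that the last term is at most $e^{-D}/8$.

For $w\in X$ and $\zeta$ on the torus, we have $|b_{jk}|\le B^C$. This is immediate when $|w_k|\ge1$, and it follows for $|w_k|<1$ from the maximum principle. Together with (8), this gives $|g_2|\le B^C$ for $z\in[-1,1]^\nu$. Now put

$$g(z)=\chi_{\rho,T}(z-y)\operatorname{Re}g_2(w),\qquad z\in\mathbb R^\nu .$$

On the cube, $g$ is negligible when $|z-y|_\infty\ge5\rho$, that is, when $|w|_\infty\ge1/8$. If $C_1$ is large enough, $g$ has all the required properties. Lemma 5 is proved.

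## 5. Localization of the Moments

**Lemma 6.** *There are constants $K\ge5d$ and $C_3$ with the following property. Let $(\Gamma,M,N)$ be admissible and let $n^{-2}\le\rho\le1/40$. Then there is a set $Z\subset\Lambda$ with*

$$|Z|\le Cn\rho^{-1}\ln^2n$$

*such that*

$$\Big|\int N_t\Big(\partial_t\big[\theta(t)\beta^2(\cdot,t)\big]\Big)\,dt\Big|\le n^{-5d}\,\|\theta'\|_{L_\infty}$$

*whenever $\beta$ and $\theta$ satisfy the following conditions:*

*(i) $\beta(a,t)$ is a real polynomial of degree at most $\rho^{-1}\ln^2n$, $\|\beta\|\le1$, and $|\beta|\le n^{-K}$ on $[-1,1]^{d+1}\setminus\Omega_y$ for some $y\in\Lambda\setminus Z$;*

*(ii) $\theta$ is a Lipschitz function, possibly complex-valued, which is supported in $[-1,1]$ and is orthogonal to all polynomials of degree at most $C_3\rho^{-1}\ln^2n$.*

**Proof.** We choose $K$ last, and then take $n$ large. A quantity is called *small* if its modulus is at most $n^{C-K}$, where $C$ does not depend on $K$.

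*Step 1.* Let $l$ be the integer with $n\le2^l<2n$. Put

$$D_k=2^k\lceil K\ln n\rceil,\qquad S_k=C_4D_k\rho^{-1}\ln n,\qquad0\le k\le l+1,$$

where $C_4$ is a large constant. All the $S_k$ are at most $n^4$. Let $E$ be the set from Lemma 4. By (A.6), there are sets $\mathcal T_k\subset[-1,1]\setminus E$ of at most $CS_k$ points such that

$$\max_{[-1,1]}|P|\le2\max_{\mathcal T_k}|P|\qquad\text{for all univariate polynomials with }\deg P\le3S_k . \tag{9}$$

For $0\le k\le l$, we apply Lemma 5 with $D=D_k$ to the set

$$\Xi_k=\bigcup_i\{(\gamma_i(t),t):t\in\mathcal T_k\cup\mathcal T_{k+1}\}.$$

For each $k$, the number of exceptions is at most $CnS_k/D_k\le Cn\rho^{-1}\ln n$. Let $Z$ consist of all these exceptions and of the points of $\Lambda$ within $40\rho$ of $\Gamma$. There are at most $Cn/\rho$ points of the latter kind, so $Z$ has the required size.

Let $y\notin Z$ and $\beta$ be as in (i), and let $g_k$ be the corresponding polynomials from Lemma 5. Put $G_k=\beta g_k^J$. If $C_4$ is large enough, then

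$$\deg G_k\le S_k,\qquad\|G_k-\beta\|\le Cn^{-K},\qquad G_k(\cdot,t)\in I_t\ \text{ for }t\in\mathcal T_k\cup\mathcal T_{k+1}.$$

Below, a functional with subscript $t$ is applied to a polynomial in $(a,t)$ at that same value of $t$.

*Step 2.* By (c), the function $P_k(t)=V_t(G_k^2)$ is a polynomial of degree at most $2S_k$. For $k<l$ and $t\in\mathcal T_{k+1}$, Lemma 4 shows that

$$P_{k+1}(t)-P_k(t)=V_t\big((G_{k+1}-G_k)(G_{k+1}+G_k)\big)$$

is small. By (9), it is small on the whole of $[-1,1]$. Summing over $k$, we find that $P_l-P_0$ is small on $[-1,1]$.

*Step 3.* Write $G=G_l$. Take $Q_\tau$ and $q_\tau$ from (5) with $\sigma=\rho$ and $T=D_0$. Their degrees are at most $CnD_0/\rho\le S_l$.

Fix $\tau\in[-1,1]$. By (6), $1-Q_\tau$ is small on $\Omega_y$, while $G$ is small on the rest of the cube. Hence $\|G(1-Q_\tau)\|$ is small. The function

$$t\mapsto V_t\big(G\cdot G(1-Q_\tau)\big)$$

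is a polynomial of degree at most $3S_l$. For $t\in\mathcal T_l$, both factors belong to $I_t$, so its value is small by Lemma 4. By (9), it is also small at $t=\tau$. Since $\tau$ is arbitrary, Step 2 now shows that

$$V_t(G^2q_t)-P_0(t)\quad\text{is small for all }t\in[-1,1].$$

We apply (4) with $\phi_t=\theta(t)G^2(\cdot,t)q_t$. If $C_3$ is large enough in terms of $K$, then $\int\theta P_0=0$. Therefore,

$$\Big|\int N_t\big(\partial_t[\theta G^2q_t]\big)\,dt\Big|\le n^{C-K}\|\theta'\|_{L_\infty}.$$

Finally, $G^2q_t-\beta^2=(G^2-\beta^2)q_t-\beta^2(1-q_t)$. By (i), (6), and Markov's inequality, this difference and its derivative in $t$ are small on the cube. Its degree in $a$ is at most $n^5$. By (b), we may replace $G^2q_t$ by $\beta^2$ in the last inequality, with a larger $C$. It remains to take $K\ge C+5d$. Lemma 6 is proved.

## 6. Proofs of Theorems 1 and 2

**Proof of Theorem 2.** We work in $5B^d$; the dilation changes only the constants. Let $f=\sum_j\varepsilon_j\cos(\lambda a_j\cdot x)$, $h\in H_n$, and $u=(f-h)\mathbf 1_{5B^d}$. We must show that $\int u^2\ge cm$, so we may assume that $\int u^2\le m$. The separation of the points $a_j$ implies that $m\le(2n^2)^d$.

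*Step 1.* Let $U$ correspond to $u$ as in Section 2. Let $\{Y_{k,i}\}_i$ be an orthonormal basis of the real spherical harmonics of degree $k$. Put

$$\omega_x(t)^2=\sum_{k\ge0}(1+k)^{-d}\sum_i|U_{x,t}(Y_{k,i})|^2 .$$

By the addition formula, $\sum_iY_{k,i}^2\le C(1+k)^{d-2}$ on the sphere. Hence (2) gives $\int\omega_x(t)^2dx\le Cm$. It follows that $\int_{-2}^2\omega_x\le C\sqrt m$ for all $x$ in a set $X\subset B^d$ of at least half the measure of $B^d$. We may assume that Lemma 2, with $g=f-h$, holds at every point of $X$. By the Cauchy–Schwarz inequality,

$$|U_{x,t}(P)|\le C\omega_x(t)S^d\|P\|,\qquad P\in\mathcal P_S,\quad S\ge2 .$$

Fix $x\in X$, take $\Gamma$ from Lemma 1, and put

$$M_t=n^{-3d}M^h_{x,t},\qquad N_t=n^{-3d}\big(M^f_{x,t}-U_{x,t}\big).$$

The jumps of $M^h_{x,t}$ occur only at the pairs $(a,t)\in\Sigma$, which gives (a). Condition (b) follows from the estimates above and from $|M^f_{x,t}(P)|\le2m\|P\|$. Condition (c) is Lemma 2. Let $Z$ be the set given by Lemma 6.

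*Step 2.* Choose $y_j\in\rho\mathbb Z^d\cap[-1,1]^d$ with $|y_j-a_j|_\infty\le\rho/2$. These points are distinct. Let

$$\Theta_j=\{\tau\in\rho\mathbb Z\cap[-1/2,1/2]:(y_j,\tau)\notin Z\}.$$

Call $j$ *good* if $|\Theta_j|\ge1/(4\rho)$. At most $4\rho|Z|\le Cn\ln^2n$ indices are not good. If $C_0$ is large, then at least $m/2$ indices are good.

Let $\eta_0$ be the continuous piecewise linear function that equals 1 on $[-3/4,3/4]$, vanishes outside $[-7/8,7/8]$, and is linear in between. Let $k=\lfloor C_3\rho^{-1}\ln^2n\rfloor+1$. Apply the averaging $v(t)\mapsto\frac12\big(v(t)+v(t-\pi/\lambda)\big)$ to $\eta_0$ successively $k$ times, and denote the result by $\eta$.

For large $C_0$, we have $k\pi/\lambda\le1/8$. Then $\eta$ is supported in $[-1,1]$, equals 1 on $[-5/8,5/8]$, and satisfies $0\le\eta\le1$ and $|\eta'|\le8$. Its Fourier transform has a zero of order at least $k$ at $\lambda$. Hence $\theta(t)=e^{-i\lambda t}\eta(t)$ satisfies (ii).

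Put $\chi=\chi_{\rho/10,\,K\ln n}$ and $\beta_j(a)=\chi(a-a_j)$. For $\tau\in\Theta_j$, the polynomial $\beta_j(a)\chi(t-\tau)$ satisfies (i). We apply Lemma 6 to it and sum over $\tau\in\Theta_j$. This gives

$$\Big|\int\big(M^f_{x,t}-U_{x,t}\big)(\beta_j^2)\,\big(e^{-i\lambda t}v_j(t)\big)'\,dt\Big|\le Cn^{-2}\lambda, \tag{10}$$

where $v_j(t)=\eta(t)\sum_{\tau\in\Theta_j}\chi^2(t-\tau)$.

*Step 3.* Let $j$ be good. By (A.2), the sum in the definition of $v_j$ is at most 2 on $[-3,3]$, and $\int v_j\ge1/40$. By Bernstein's inequality, $|v_j'|\le C\rho^{-1}\ln^2n\le C\lambda/C_0$. Since the points $\pm a_i$ are separated,

$$M^f_{x,t}(\beta_j^2)=\varepsilon_j\cos(\alpha+\lambda t)+O(mn^{-2K}),\qquad\alpha=\lambda a_j\cdot x .$$

Integration by parts gives

$$\int\cos(\alpha+\lambda t)\big(e^{-i\lambda t}v_j\big)'dt=\frac\lambda{2i}\Big(e^{i\alpha}\int v_j\,dt-e^{-i\alpha}\int e^{-2i\lambda t}v_j\,dt\Big).$$

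The last integral is at most $\lambda^{-1}\|v_j'\|_{L_\infty}\le C/C_0$ in modulus. For large $C_0$, the whole expression is therefore at least $\lambda/100$ in modulus. Since $|(e^{-i\lambda t}v_j)'|\le C\lambda$, inequality (10) implies that $\int_{-1}^1|U_{x,t}(\beta_j^2)|^2dt\ge c$.

We sum over the good indices and integrate over $x\in X$. The polynomials $\beta_j$ do not depend on $x$, and $\sum_j\beta_j^4\le2$ on the sphere. By (2),

$$cm\le\int_{-1}^1\sum_{j=1}^m\int_{\mathbb R^d}|U_{x,t}(\beta_j^2)|^2\,dx\,dt\le16\int u^2 .$$

Theorem 2 is proved.

**Proof of Theorem 1.** We first show that $F_n$ is contained in the $L_2$-closure of $H_n$. Let $\varphi$ be flat. If $\varphi$ takes the value $s$, then $\varphi-s$ has a constant sign on each side of the hyperplane $\{\varphi=s\}$. Otherwise it has a constant sign in the whole ball. Thus $\mathbf 1_{\{\varphi>s\}}$ coincides almost everywhere with a constant or with the indicator of a half-space bounded by a level hyperplane. Different level hyperplanes do not cross.

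Step functions are dense in $L_2$ with respect to the distribution of $\varphi$. Hence $g\circ\varphi$ lies in the closure of $H_1$. By the pigeonhole principle, a sum of $n$ elements of $H_1$ belongs to $H_n$.

By Hölder's inequality, it now suffices to prove the lower bound for $e(W_\infty^r,H_n)_2$. By monotonicity, we may assume that $n$ is large. Put $m=\lceil C_0n\ln^2n\rceil$. There are points $a_j$ as in Theorem 2 with $1/\rho\asymp m^{1/(d-1)}$. Put

$$\lambda=C_0\rho^{-1}\ln^2n\asymp n^{1/(d-1)}(\ln n)^{2d/(d-1)}.$$

We choose the signs in $f=\sum\varepsilon_j\cos(\lambda a_j\cdot x)$ by the usual Salem–Zygmund argument. The functions $\lambda^{-|\alpha|}\mathcal D^\alpha f$, $|\alpha|\le r$, have Lipschitz constant at most $m\lambda$. The ball has a $1/(m\lambda)$-net of at most $n^C$ points. Applying Hoeffding's inequality to random signs at these points, we find signs for which

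$$\|\mathcal D^\alpha f\|_\infty\le C\lambda^{|\alpha|}\sqrt{m\ln n},\qquad|\alpha|\le r,$$

where $C$ depends on $d$ and $r$. Theorem 2 now gives

$$e(W_\infty^r,H_n)_2\ge c\lambda^{-r}(\ln n)^{-1/2}\ge c\,n^{-r/(d-1)}(\ln n)^{-5r}.$$

The upper bound is known. Every polynomial of degree $s$ is a sum of $\binom{s+d-1}{d-1}$ polynomial ridge functions, and $e(W_p^r,\mathcal P_s)_q\le Cs^{-r}$ for $q\le p$ (see [13, 3]). A sum of $n$ polynomial ridge functions belongs to $F_n$ and is a uniform limit of elements of $H_n$. It remains to take $s\asymp n^{1/(d-1)}$.

Theorem 1 is proved.

## 7. Appendix

**Classical Inequalities.** For a univariate polynomial $P$ of degree at most $k$, $k\ge1$, the Markov and Nikol'skii inequalities state that

$$\max_{[-1,1]}|P'|\le k^2\max_{[-1,1]}|P|,\qquad\max_{[-1,1]}|P|\le Ck^2\int_{-1}^1|P| . \tag{A.1}$$

On a cube, they are applied in each variable. Bernstein's inequality states that $\sqrt{1-t^2}\,|P'(t)|\le k\max_{[-1,1]}|P|$ for $|t|\le1$.

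**Cut-Off Polynomials.** For $0<\sigma\le1$ and $T\ge1+\ln(1/\sigma)$, there is a real polynomial $\chi=\chi_{\sigma,T}$ of degree at most $CT/\sigma$ such that

$$\begin{gathered}\chi(0)=1,\qquad0\le\chi\le1\ \text{ on }[-4,4],\\|1-\chi(w)|\le e^{-T}\quad\text{for }|\operatorname{Re}w|\le\sigma,\ |\operatorname{Im}w|\le\sigma,\\|\chi(w)|\le e^{-T}\quad\text{for }5\sigma\le|\operatorname{Re}w|\le4,\ |\operatorname{Im}w|\le\sigma .\end{gathered} \tag{A.2}$$

Indeed, the entire function

$$\Phi(w)=\frac1\sigma\sqrt{\frac{2T}\pi}\int_{-3\sigma}^{3\sigma}e^{-2T(w-s)^2/\sigma^2}ds$$

takes values in $[0,1]$ on the real line and satisfies the last two estimates with $e^{-6T}$ in place of $e^{-T}$. It is bounded by $e^{18T}$ for $|\operatorname{Im}w|\le3\sigma$.

Consider the ellipse with foci $\pm5$ and minor semiaxis $2\sigma$. It contains the rectangle $|\operatorname{Re}w|\le4$, $|\operatorname{Im}w|\le\sigma$. Inside this ellipse, the $k$th partial sum of the Chebyshev series of $\Phi$ on $[-5,5]$ has error at most $C\sigma^{-1}e^{18T-ck\sigma}$. This is less than $e^{-6T}$ for some $k\le CT/\sigma$. Add a constant to this partial sum to obtain a polynomial $P$ with $P(0)=1$. Then $\chi=(1-(1-P)^2)^2$ satisfies (A.2).

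By the inequalities of Bernstein and Cauchy, for real $w$,

$$|\chi'(w)|\le CT/\sigma\ \text{ if }|w|\le2,\qquad|\chi'(w)|\le e^{-T}/\sigma\ \text{ if }6\sigma\le|w|\le2 . \tag{A.3}$$

For a vector $z$, we write $\chi(z)=\prod_j\chi(z_j)$.

**Three Properties of Univariate Polynomials.**

1. For $k\ge1$ and $0<\delta\le1$, there is a Lipschitz function $\theta$ supported in $[t_0-\delta,t_0+\delta]$ such that

$$\int\theta P=P(t_0)\ \text{ for }\deg P\le k,\qquad|\theta|,|\theta'|\le Ck^C\delta^{-2}. \tag{A.4}$$

For $t_0=0$ and $\delta=1$, take $\theta(t)=(1-t^2)_+R(t)$, where $R$ is the reproducing kernel at 0 of the polynomials of degree at most $k$ with the weight $1-t^2$. The bounds follow from (A.1), and the general case is obtained by scaling.

2. If $\deg\pi<D$ and the largest modulus of a coefficient of $\pi$ is 1, then there is $r\in[1/4,1/2]$ such that

$$|\pi(s)|\ge e^{-CD}\qquad\text{for }|s|=r . \tag{A.5}$$

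Indeed, write $\pi(s)=\alpha\prod(s-s_i)$. By Viète's formulas, $|\alpha|\prod\max(1,|s_i|)\ge2^{-D}$. For $|s|=r$, we have $|\pi(s)|\ge|\alpha|\prod\big|r-|s_i|\big|$. The mean of $\ln\big|r-|s_i|\big|$ over $r\in[1/4,1/2]$ is at least $\ln\max(1,|s_i|)-C$, and (A.5) follows.

3. Let $k\ge1$, and let $E$ have measure less than $ck^{-2}$, where $c$ is a small absolute constant. Then there is a set $\mathcal T\subset[-1,1]\setminus E$ of at most $Ck$ points such that

$$\max_{[-1,1]}|P|\le2\max_{\mathcal T}|P|\qquad\text{for }\deg P\le k . \tag{A.6}$$

Indeed, divide $[0,\pi]$ into $\lceil2\pi k\rceil$ equal intervals. The image of each under the cosine has length greater than the measure of $E$, so it contains a point outside $E$. For these points, (A.6) follows from Bernstein's inequality.

## REFERENCES

1. C. A. Berenstein, R. Gay, A. Vidras, and A. Yger, *Residue Currents and Bezout Identities*, Birkhäuser, Basel (1993).
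2. R. P. Dilworth, "A decomposition theorem for partially ordered sets," *Ann. Math.*, **51**, 161–166 (1950).
3. P. Geuchen, P. Salanevich, O. Schavemaker, and F. Voigtlaender, *On Best Approximation by Multivariate Ridge Functions with Applications to Generalized Translation Networks*, arXiv:2412.08453.
4. Y. Gordon, V. Maiorov, M. Meyer, and S. Reisner, "On the best approximation by ridge functions in the uniform norm," *Constr. Approx.*, **18**, 61–85 (2002).
5. P. A. Griffiths, "Variations on a theorem of Abel," *Invent. Math.*, **35**, 321–390 (1976).
6. S. Helgason, *The Radon Transform*, 2nd ed., Birkhäuser, Boston (1999).
7. A. N. Kolmogorov, "On the representation of continuous functions of several variables by superpositions of continuous functions of one variable and addition," *Dokl. Akad. Nauk SSSR*, **114**, 953–956 (1957).
8. V. Ya. Lin and A. Pinkus, "Approximation of multivariate functions," in: *Advances in Computational Mathematics*, World Scientific, Singapore, 257–265 (1994).
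9. V. E. Maiorov, "On best approximation by ridge functions," *J. Approx. Theory*, **99**, 68–94 (1999).
10. V. E. Maiorov, "Best approximation by ridge functions in $L_p$-spaces," *Ukr. Math. J.*, **62**, No. 3, 452–466 (2010).
11. V. Maiorov and R. Meir, "On the near optimality of the stochastic approximation of smooth functions by neural networks," *Adv. Comput. Math.*, **13**, 79–103 (2000).
12. T. Mao, J. W. Siegel, and J. Xu, *Approximation Rates for Shallow ReLU$^k$ Neural Networks on Sobolev Spaces via the Radon Transform*, arXiv:2408.10996.
13. A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numer.*, **8**, 143–195 (1999).
14. A. G. Vitushkin and G. M. Henkin, "Linear superpositions of functions," *Russian Math. Surveys*, **22**, No. 1, 77–125 (1967).
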